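# Minimax-optimal recovery of physical parameters in orthogonally augmented input-output models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal augmentation of a physics-based input-output model is known to recover the physical parameters if the model class contains the system and the unmodeled terms are orthogonal to the baseline on the recorded data. This paper removes both requirements for systems driven by smoothly distributed noise, and determines the best attainable accuracy. For $s$-Hölder dynamics under random excitation, in open or closed loop, the minimax error from one trajectory of length $N$ is of order $N^{-1/2}+N^{-4s/(4s+d)}$. Here $d$ is the number of entries shared by two consecutive regressors, which is smaller than the regressor dimension. If no entries are shared, the rate $N^{-1/2}$ requires no smoothness of the dynamics. We also construct a piecewise periodic experiment that removes the input lags from $d$. No causal experiment achieves a better rate, except possibly by a logarithmic factor at one critical smoothness.

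## 1. Introduction

*Model augmentation* combines a first-principles baseline with a learning component, such as an *artificial neural network* (ANN). When both parts are estimated from data, the learning component can absorb dynamics that belong to the baseline, and the physical parameters lose their meaning. This has been countered by penalizing deviations from nominal parameters (Bolderman et al., 2022) or the overlap of the two components (Kon et al., 2022).

Györök et al. (2025) replaced such penalties by an orthogonal-by-construction parametrization of *input-output* (IO) models and proved consistency of the physical parameters. Their identifiability criterion is that the unmodeled terms are orthogonal to the baseline on an operating domain. Their theorem further requires that this orthogonality holds exactly on the data, and that the system belongs to a fixed parametric class. Since the regressors contain noisy past outputs, the first requirement is generally beyond the control of the user. The later guarantees of Richter and Kilbertus (2026) also concern the empirical inner product.

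Under the identifiability criterion alone, the physical parameters are weighted integrals of the dynamics. Such integrals have been studied mainly for independent regressors in $\mathbb R^{n_x}$. Tuo and Wu (2015) obtained efficient estimates for Sobolev smoothness above $n_x/2$. For an unknown regressor density, Holzmann and Meister (2024) obtained the error $N^{-1/2}+N^{-s/n_x}$. For Markovian regressors and noise-free responses, the bound of Azaïs et al. (2018) reaches $N^{-1/2}$ when the invariant density has smoothness at least $n_x$. These results do not use the fact that an IO system generates its own regressors. We show that this fact determines the optimal rate.

The contributions of this paper are:

- An estimator with a finite-sample error bound and an efficient normal limit, which needs neither orthogonality on the data nor an exact model class (Theorem 10).
- An open-loop experiment that makes the exponent of the error independent of the input lags (Theorem 12).
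- Matching lower bounds for white excitation and for arbitrary adaptive experiments (Theorem 13).

Several tools come from earlier work. The exponent $4s/(4s+d)$, with $d$ the full dimension of independent data, is classical for nonlinear functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Truncated higher-order corrections are due to Kerkyacharian and Picard (1996) and Robins et al. (2008). Our sample splitting follows Chernozhukov et al. (2018) and Newey and Robins (2018), and the experiment uses multilevel Monte Carlo (Giles, 2015). Hiding a rough function in the noise by moment matching is known from variance estimation (Wang et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026). The new elements are the reduction to the shared entries, its further reduction by input design, and a lower bound in which rough dynamics imitate colored noise and cancel a pole.

Sect. 2 states the problem and Sect. 3 constructs the estimator. Sect. 4 proves the upper and lower bounds. Sect. 5 evaluates them for common model orders, and Sect. 6 concludes.

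## 2. Problem statement

The data $\mathcal D_N=\{(x_k,y_k)\}_{k=0}^{N-1}$ are generated from $x_0=0$ by

$$
y_k=f(x_k)+e_k,\qquad x_k=\mathrm{vec}(y_{k-1},\dots,y_{k-n_a},u_k,\dots,u_{k-n_b})\in\mathbb R^{n_x}, \tag{1}
$$

where $y_k\in\mathbb R^{n_y}$, $u_k\in\mathbb R^{n_u}$, $n_a\ge1$ and $n_b\ge0$. We write $f=\phi\theta_b^*+\delta$, with a known baseline regressor $\phi$, physical parameters $\theta_b^*$ and unmodeled terms $\delta$. We keep the identifiability criterion of Györök et al. (2025).

**Assumption 1.** The operating domain $\mathbb X$ is a bounded Borel set, $\phi$ is Borel and bounded on $\mathbb X$, $G=\int_{\mathbb X}\phi^\top\phi\,dx$ is invertible, and $\int_{\mathbb X}\phi^\top\delta\,dx=0$.

It follows that

$$
\theta_b^*=\int w f\,dx,\qquad w=G^{-1}\phi^\top 1_{\mathbb X}. \tag{2}
$$

Split the regressor as $x_k=(v_k,z_k)$, where $v_k=(y_{k-1},u_k)$ is new and $z_k$ is inherited from $x_{k-1}$. Both $z_k$ and $z_{k+1}$ are subvectors of $x_k$. The dimensions of $z_k$ and of its output part are

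$$
d=(n_a-1)n_y+n_bn_u,\qquad d_0=(n_a-1)n_y .
$$

For $s>0$, $C^s$ is the space of functions with bounded derivatives up to order $\lceil s\rceil-1$, the highest being Hölder with exponent $s-\lceil s\rceil+1$. By $C^0$ we mean the bounded Borel functions. The value $s=0$ is allowed only if $d=0$. Define

$$
r_N(d)=\begin{cases}N^{-1/2},&4s\ge d,\\ N^{-4s/(4s+d)},&4s<d.\end{cases} \tag{3}
$$

Fix $L\ge1$ and $\lambda\in(0,1)$, and let $m_0=3n_x+3$. We call a density $g$ on $\mathbb R^m$ *regular* if

$$
g(e)\ge \exp\{-L(1+\|e\|^2)\},\qquad |\partial^\alpha g(e)|\le L(1+\|e\|)^{-m-5}\quad\text{for }|\alpha|\le m_0+\lceil s\rceil .
$$

Gaussian and logistic densities are regular for large $L$.

**Assumption 2.** We have $\|f(0)\|\le L$, and for every $x$ the $C^s$ norm of $f-f(x)$ on the unit ball around $x$ is at most $L$. The $e_k$ are i.i.d. with zero mean, covariance $\Sigma_e$ and a regular density $g$.

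Stability is expressed by

$$
\mathbb E\{\|x_k\|\mid x_0=x\}\le L(1+\lambda^k\|x\|)\quad\text{for all }x,\ k\ge 0. \tag{4}
$$

We consider two kinds of experiment.

**Condition 3 (Random excitation).** The input is $u_k=\kappa(y_{k-1},z_k)+\eta_k$, where the $\eta_k$ are i.i.d., independent of $e$, and have a regular density $q$. The value $\kappa(0)$ and the derivatives of $\kappa$ of orders $1,\dots,m_0+\lceil s\rceil$ are bounded by $L$. The resulting system satisfies (4).

**Condition 4 (Designed excitation).** The user chooses the input. There is a cube $\mathbb U\ni 0$ such that $\mathbb V=\mathbb U^{n_b+1}$ contains the input part of every point of $\mathbb X$, and (4) holds for every deterministic input with values in $\mathbb U$.

**Remark 5.** Györök et al. (2025) allow more general white noise and quasi-stationary inputs, so the two sets of assumptions are not nested. Here, positivity of the densities ensures that the trajectory explores $\mathbb X$. Some such property is necessary once no parametric form of $\delta$ is assumed.

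The dimensions and $s,L,\lambda,\phi,\mathbb X,\mathbb U$ are known, while $f,g,q,\kappa$ are unknown. Constants $C,c>0$ and $\varrho\in(0,1)$ depend only on the known quantities, and $N$ is taken larger than such a constant. We write $\|Z\|_{\rm rms}=(\mathbb E\|Z\|^2)^{1/2}$, and TV stands for total variation. Finally, $\mathbb K=\mathbb K_v\times\mathbb K_z$ is a fixed cube whose interior contains the closure of $\mathbb X$.

## 3. Bias-corrected orthogonal augmentation

### 3.1 Bias of the data-based projection

If the learning component is made orthogonal to the baseline on $\mathcal D_N$, the quadratic loss separates. The baseline estimate is then the least-squares fit of $y_k$ on $\phi(x_k)$, which need not be consistent under Assumption 1.

**Example 6.** Let $y_k=\epsilon\delta_0(y_{k-1})+e_k$ with standard normal noise, $\phi(x_k)=y_{k-1}$ and $\mathbb X=[-1,1]^2$. Choose a smooth $\delta_0$ supported in $(-1,1)$ with $\int y\delta_0\,dy=0$ and $\int y\delta_0e^{-y^2/2}dy\ne0$. Then $\theta_b^*=0$, but least squares converges to $\epsilon\int y\delta_0p_\epsilon/\int y^2p_\epsilon$, where $p_\epsilon$ is the stationary output density. As $\epsilon\to0$, $p_\epsilon$ tends uniformly to the normal density. Hence the limit is nonzero for small $\epsilon\neq0$, whatever input is applied.

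### 3.2 Distribution of the regressor

To remove this bias, the data must be weighted by the inverse regressor density. This density may be as rough as $f$, but only in the inherited entries.

**Lemma 7.** Under Assumption 2 and Condition 3, the Markov chain $x_k$ has an invariant density $p$ with the following properties.

1. The law of $x_k$ given $x_0=x$ is within TV distance $C\varrho^k(1+\|x\|)$ of $p$, and $\int\|x\|p\le C$.
2. On $\mathbb K$, $p\ge c$ and $\|\partial_v^\alpha p\|_{C^s}\le C$ for $|\alpha|\le m_0$.
3. Let $h$ be bounded, Borel and zero outside $\mathbb K$. In stationarity, the averages of $h(x_k)$ and of $h(x_k)e_k$ over $n$ consecutive samples have variance at most $C\|h\|_2^2/n$.

Under Assumption 2 and Condition 4, let the input repeat a pattern $\mathbf u\in\mathbb V$ with period $n_b+1$. Then the same statements hold, uniformly in $\mathbf u$, for the output part of $x_k$ sampled once per period, with $v=y_{k-1}$ and $z\in\mathbb R^{d_0}$.

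**Proof.** Let $n_0=\max(n_a,n_b+1)$. Given $x_0$, the variables $y_0,u_1,\dots,y_{n_0-1},u_{n_0}$ have density

$$
\prod_{k=1}^{n_0}g\big(y_{k-1}-f(x_{k-1})\big)\,q\big(u_k-\kappa(y_{k-1},z_k)\big). \tag{5}
$$

They include all entries of $x_{n_0}$. Integrating out the others gives the transition density $p_{n_0}(x_0,x)$.

The entries $v_{n_0}$ are not arguments of $f$ in (5), so derivatives in $v$ never fall on $f$. Fix $\bar x$, $x_0$ and the integration variables. On the unit ball around $\bar x$, the argument $H$ of each factor satisfies $\|H-H(\bar x)\|_{C^s}\le C$. By the chain rule, that factor and its $v$-derivatives up to order $m_0$ have $C^s$ norm at most $C(1+\|H(\bar x)\|)^{-m-5}$, where $m$ is $n_y$ or $n_u$.

Multiply these bounds. Replace those that belong to entries of $x_{n_0}$ by constants, and integrate the rest from the latest variable to the earliest. Each integration contributes a constant. Thus $p_{n_0}(x_0,\cdot)$ satisfies the upper bounds in item 2 on every unit ball, uniformly in $x_0$. Since $f$ and $\kappa$ grow at most linearly, (5) also shows that $p_{n_0}$ is uniformly bounded away from zero on bounded sets.

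We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose a Markov kernel satisfies $PV\le V/2+L$, and $P(x,\cdot)\ge c\nu$ on $\{V\le5L\}$ for a probability measure $\nu$. Then it has a unique invariant law, approached in TV at the rate $C\varrho^k(1+V(x))$, with constants depending only on $c$ and $L$. Apply this with $V=\|\cdot\|$ to the $k_0$-step kernel, where $k_0$ is a multiple of $n_0$ with $L\lambda^{k_0}\le1/2$. Together with the drift inequality, this gives item 1. The identity $p=\int p_{n_0}(x_0,\cdot)p(x_0)dx_0$ then gives item 2.

For item 3, the covariance of $h(x_0)$ and $h(x_k)$ is always at most $C\|h\|_2^2$ in absolute value. Moreover, $|\mathbb E\{h(x_{n_0})\mid x_0\}|\le C\|h\|_2$, so item 1 improves this bound to $C\varrho^k\|h\|_2^2$. Summing over $k$ proves the first claim. The second holds because the terms $h(x_k)e_k$ are martingale differences.

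For a periodic input, use (5) over $n_0$ periods and omit the factors $q$. The rest of the argument is unchanged. ∎

### 3.3 Construction of the estimator

Let $\mathcal P$ be the set of functions on $\mathbb K$ that satisfy Lemma 7(2), with weak derivatives. Let $\mathcal F$ be a closed ball of $C^s(\mathbb K)$ containing every admissible $f$. Both sets are closed and convex in $L^2(\mathbb K)$.

From $n$ consecutive samples, form the histogram $\tilde p$ of the regressors on about $\sqrt n$ equal subcubes of $\mathbb K$. Form also the histogram $\tilde m$ weighted by $y_k$. Let $\hat p$ be the $L^2$ projection of $\tilde p$ on $\mathcal P$.

The *initial model* $\hat f$ can be any estimate with values in $\mathcal F$, for instance a trained ANN-augmented model projected on $\mathcal F$. The *default* choice is the projection of $\tilde m/\max(\tilde p,c)$, with $c$ from Lemma 7(2).

**Lemma 8.** In stationarity, $\mathbb E\|\hat p-p\|_\infty^2\le Cn^{-c_0}$ for a constant $c_0>0$. The default model satisfies $\mathbb E\|\hat f-f\|_2^2\to0$, and this error is at most $Cn^{-c}$ if $s>0$. All norms are taken on $\mathbb K$.

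**Proof.** By Lemma 7(3), both histograms have integrated variance at most $Cn^{-1/2}$. Their means are the cell averages of $p$ and $fp$. Cell averages converge in $L^2$, at a polynomial rate for Hölder functions, and the projections do not increase $L^2$ errors. The functions in $\mathcal P$ are uniformly Hölder with some exponent $s'\in(0,1]$. Hence $\|\hat p-p\|_\infty\le C\|\hat p-p\|_2^{2s'/(2s'+n_x)}$, and Jensen's inequality completes the proof. ∎

Set $M=\lceil2/c_0\rceil$. Select $2M+1$ blocks of length $n=\lfloor N/(2M+1)\rfloor-\lceil\sqrt N\rceil$, each preceded by $\lceil\sqrt N\rceil$ unused samples. One block gives $\hat f$, and $M$ blocks give density estimates $\hat p_1,\dots,\hat p_M$. The remaining blocks are $\mathcal B_0,\dots,\mathcal B_{M-1}$.

Take a smooth $\chi$, supported in the interior of $\mathbb K$ and equal to one on $\mathbb X$. Put

$$
a_j=\chi\,(f-\hat f)\,p/\hat p_{j+1},\qquad b_i=\chi\,(1-p/\hat p_i).
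$$

On $\mathbb X$ we have $a_j=(f-\hat f)(1-b_{j+1})$, so telescoping in (2) gives

$$
\theta_b^*=\int w\hat f+\sum_{j=0}^{M-1}I_j+\int w(f-\hat f)b_1\cdots b_M,\qquad I_j=\int wa_jb_1\cdots b_j. \tag{6}
$$

With $[x]$ denoting the point mass at $x$, the empirical versions of $a_j$ and $b_i$ are

$$
\hat a_j=\frac1n\sum_{k\in\mathcal B_0}\frac{\chi(x_k)(y_k-\hat f(x_k))}{\hat p_{j+1}(x_k)}[x_k],\qquad
\hat b_i=\chi\,dx-\frac1n\sum_{k\in\mathcal B_i}\frac{\chi(x_k)}{\hat p_i(x_k)}[x_k]. \tag{7}
$$

Set $\hat I_0=\int w\,d\hat a_0$. For $j\ge1$, the measures must be smoothed before they are multiplied, and we treat $v$ and $z$ differently.

In $v$, use the real orthonormal trigonometric basis $\{\psi_\nu\}$ of $\mathbb K_v$, indexed by integer frequency vectors. Write $b_{i,\nu}(z)=\int b_i\psi_\nu\,dv$.

In $z$, take a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $S_l$ be convolution with this kernel at bandwidth $2^{-l}$. Put $S_{-1}=0$ and $D_l=S_l-S_{l-1}$ for $l\ge0$. The operators $D_l$ and $I-S_{l-1}$ are uniformly bounded on $L^2$ and $L^\infty$, and Taylor's formula gives

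$$
\|D_lh\|_\infty+\|(I-S_{l-1})h\|_\infty\le C2^{-sl}\|h\|_{C^s}. \tag{8}
$$

An index $\mu$ consists of frequencies $\nu_1,\dots,\nu_j$, a position $i_*\in\{0,\dots,j\}$, and levels $l_i\ge0$ for $i\ne i_*$. Define

$$
Q_i=D_{l_i}\ \ (i\ne i_*),\qquad Q_{i_*}=I-S_{l_*-1},\qquad l_*=\max\big(\{l_i+1:i<i_*\}\cup\{l_i:i>i_*\}\big).
$$

If $d=0$, use only $i_*=0$, $l_i=0$ and $Q_i=I$. Then

$$
I_j=\sum_\mu J_\mu,\qquad J_\mu=\int w\,(Q_0a_j)\prod_{i=1}^j\psi_{\nu_i}(v)\,(Q_ib_{i,\nu_i})(z)\,dv\,dz. \tag{9}
$$

To obtain (9), expand every factor as $\sum_lD_l$, group the terms by the first position $i_*$ of the highest level, and sum over that level. All series converge absolutely by (8) and Lemma 7(2).

Let $\hat J_\mu$ be $J_\mu$ with the measures (7) inserted, integrating first over $v$ if $i_*\ge1$. This is well defined, because only factor $0$ is unsmoothed in $v$ and only factor $i_*$ is unsmoothed in $z$. To truncate the sum, let

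$$
\ell=\max_{i\ne i_*}l_i,\qquad \ell'=\sum_{i\ne i_*}l_i-\ell,\qquad \rho=\prod_{i=1}^j(1+\|\nu_i\|)^{-n_x-1}.
$$

Let $\gamma=\min(1,2s/d)$, with $\gamma=1$ if $d=0$, and define

$$
K=n^{2/(1+2\gamma)},\qquad \Lambda_j=\{\mu:2^{d(\ell+\ell'/3)}\le K\rho^2\},\qquad \hat I_j=\sum_{\mu\in\Lambda_j}\hat J_\mu. \tag{10}
$$

The estimate $\hat\theta_b^N$ is obtained by averaging $\int w\hat f+\sum_{j<M}\hat I_j$ over the $2M+1$ cyclic assignments of the blocks. The average is then projected on a fixed ball that contains every admissible $\theta_b^*$ with margin one. The augmented model is

$$
\hat y_k=\phi(x_k)\hat\theta_b^N+\hat\delta(x_k),\qquad \hat\delta=\hat f-\phi\int w\hat f .
$$

Its learning component is orthogonal to the baseline on $\mathbb X$ by construction.

## 4. Theoretical analysis

### 4.1 Accuracy of the correction terms

Put $\varepsilon=\|\hat f-f\|_2+\max_i\|\hat p_i-p\|_\infty$, and note that $\varepsilon\le C$.

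**Lemma 9.** Suppose the blocks are independent and stationary. Conditionally on $\hat f,\hat p_1,\dots,\hat p_M$,

$$
\|\hat I_j-I_j\|_{\rm rms}\le C\big(K^{-\gamma}+\sqrt K/n+\sqrt{\varepsilon/n}\big),\qquad 1\le j<M.
$$

**Proof.** Within this proof we may lower $s$ to $\gamma d/2$. The definitions of $\mathcal P$ and $\mathcal F$, and integration by parts in $v$, give

$$
\|a_j\|_{C^s}\le C,\qquad \|b_{i,\nu}\|_{C^s}\le C(1+\|\nu\|)^{-m_0},\qquad \|a_j\|_2+\|b_{i,\nu}\|_\infty\le C\varepsilon. \tag{11}
$$

The errors $\zeta_0=\hat a_j-a_j$ and $\zeta_i=\hat b_i-b_i$ are independent and centered. By Lemma 7(3),

$$
\Big\|\int h\,d\zeta_i\Big\|_{\rm rms}\le Cn^{-1/2}\|h\|_2. \tag{12}
$$

Expand $\hat J_\mu=\sum_{A\subseteq\{0,\dots,j\}}J_{\mu,A}$, where $A$ is the set of positions occupied by errors. We will use that $\rho$ is summable over the frequencies, and that at most $j(1+\ell')^j$ level vectors share a pair $(\ell,\ell')$.

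*Omitted terms.* By (8) and (11), $\|J_\mu\|\le C\rho^32^{-s(2\ell+\ell')}$. For $d>0$, summing over the values of $\ell$ excluded by (10) gives at most

$$
C\rho^3(K\rho^22^{-d\ell'/3})^{-\gamma}2^{-s\ell'}\le CK^{-\gamma}\rho\,2^{-s\ell'/3}.
$$

The sum over the remaining indices is at most $CK^{-\gamma}$. For $d=0$, every omitted term has $\rho^3<\rho/K$, which gives the same bound.

*Terms with at least two errors.* Choose $i_A\in A$, taking $i_A=i_*$ if $i_*\in A$. Condition on the other errors, and apply (12) to $\zeta_{i_A}$ together with the $L^2$ bound on the adjoint $Q_{i_A}^*$. It remains to bound the mean square of the product of the other factors, on a bounded set.

The factor at position $i\ge1$ is $Q_ib_{i,\nu_i}(z)$ or $D_{l_i}\zeta_{i,\nu_i}(z)$. If $i_A\ne0$, the factor at position $0$ is the $v$-integral of $w\prod_i\psi_{\nu_i}$ against $Q_0a_j$ or $D_{l_0}\zeta_0$. These factors are independent, and the deterministic ones are bounded. By (12), each random one has second moment at most $C2^{dl_i}/n$ at every $z$. Hence

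$$
\|J_{\mu,A}\|_{\rm rms}^2\le \frac Cn\prod_{i\in A\setminus\{i_A\}}\frac{2^{dl_i}}n .
$$

The largest level in this product is at most $\ell$. The others sum to at most $\ell'$, and each is at most $\min(\ell,\ell')$. For $\mu\in\Lambda_j$ they therefore satisfy $2^{4dl_i/3}\le K$, which implies $2^{dl_i}/n\le2^{(1-4\gamma)dl_i/3}$. With $\vartheta=\max(0,1-4\gamma)<1$, we obtain

$$
\|J_{\mu,A}\|_{\rm rms}\le Cn^{-1}2^{d\ell/2+\vartheta d\ell'/6}.
$$

For $d>0$, summing over the values of $\ell$ admitted by (10) gives $Cn^{-1}\sqrt K\rho\,2^{-(1-\vartheta)d\ell'/6}$. The total is thus at most $C\sqrt K/n$. For $d=0$, the same total follows from $1\le\sqrt K\rho$ on $\Lambda_j$.

*Terms with one error.* Since $l_*\ge\ell$, the levels of the $j$ deterministic factors sum to at least $\ell+\ell'$. For $A=\{0\}$, (8), (11) and (12) give

$$
\|J_{\mu,A}\|_{\rm rms}\le Cn^{-1/2}\min\{\varepsilon,\ \rho^32^{-s(\ell+\ell')}\}. \tag{13}
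$$

For $A=\{i\}$ with $i\ge1$, first sum over the admitted $\nu_i$, keeping all other indices fixed. Let $\Pi$ be the orthogonal projection on these frequencies. The sum is the integral against $\zeta_i$ of

$$
Q_i^*\Pi\Big[w\,(Q_0a_j)\prod_{i'\ge1,\ i'\ne i}\psi_{\nu_{i'}}Q_{i'}b_{i',\nu_{i'}}\Big].
$$

As $\Pi$ is an $L^2$ contraction, this sum obeys (13) with the factor of $\nu_i$ omitted from $\rho$. In both cases, bound the minimum by the geometric mean. The remaining series converge and give $C\sqrt{\varepsilon/n}$. ∎

### 4.2 Recovery of the physical parameters

Let $\bar\varepsilon$ be the mean of $\varepsilon$ for independent stationary blocks. For the default model, $\bar\varepsilon\to0$ by Lemma 8.

**Theorem 10 (Recovery).** Under Assumptions 1 and 2 and Condition 3,

$$
\hat\theta_b^N-\theta_b^*=\frac1N\sum_{k=0}^{N-1}\frac{w(x_k)}{p(x_k)}e_k+R_N,\qquad
\|R_N\|_{\rm rms}\le C\Big(N^{-\frac{2\gamma}{1+2\gamma}}+\sqrt{\bar\varepsilon/N}\Big). \tag{14}
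$$

Moreover:

1. For every choice of the initial model, $\|\hat\theta_b^N-\theta_b^*\|_{\rm rms}\le Cr_N(d)$.
2. If $4s>d$ or $d=0$, and $\bar\varepsilon\to0$, then $\sqrt N(\hat\theta_b^N-\theta_b^*)$ converges in law to $\mathcal N(0,P_\theta)$, where $P_\theta=\int_{\mathbb X}w\Sigma_ew^\top p^{-1}dx$.
3. If the estimate is refreshed whenever $N$ doubles, it converges to $\theta_b^*$ with probability 1.
4. The learning component satisfies $\|\hat\delta-\delta\|_{L^2(\mathbb X)}\le\|\hat f-f\|_{L^2(\mathbb X)}$.

**Proof.** First suppose that the blocks are independent and stationary. The last term of (6) is at most $C\prod_i\|b_i\|_\infty$. These factors are independent, so by Lemma 8 its rms value is at most $Cn^{-c_0M/2}\le C/n$. Next, write

$$
\frac{w(x_k)(y_k-\hat f(x_k))}{\hat p_1(x_k)}=\frac{w}{p}(x_k)e_k-\frac{wb_1}{p}(x_k)e_k+\frac{w(f-\hat f)}{\hat p_1}(x_k).
$$

The last term has conditional mean $I_0$. By Lemma 7(3), $\hat I_0-I_0$ equals the average of $(w/p)(x_k)e_k$ over $\mathcal B_0$, up to a conditional rms error $C\varepsilon/\sqrt n$. Lemma 9 bounds the other terms, and $K^{-\gamma}=\sqrt K/n=n^{-2\gamma/(1+2\gamma)}$.

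Before projection, the cyclic average is therefore $\theta_b^*+Z+R$. Here $Z$ is the average of $(w/p)(x_k)e_k$ over all blocks, and $R$ obeys the bound in (14). The projection is 1-Lipschitz and fixes the unit ball around $\theta_b^*$, so

$$
\|\hat\theta_b^N-\theta_b^*-Z\|\le\|R\|+\|Z\|1_{\{\|Z\|>1\}}\le\|R\|+\|Z\|^2.
$$

The noise has a bounded fourth moment, so Burkholder's inequality gives $\mathbb E\|Z\|^4\le CN^{-2}$. Thus the left side also obeys the bound in (14).

By (4), Lemma 7(1) and the Markov property, the actual blocks are within TV distance $C\varrho^{\sqrt N}$ of independent stationary ones. The variable $\hat\theta_b^N-\theta_b^*-Z$ has a bounded fourth moment under both laws, so its mean square changes by at most $C\varrho^{\sqrt N/2}$. Including the $O(\sqrt N)$ unused samples in $Z$ changes it by $O(N^{-3/4})$ in rms. Since $2\gamma/(1+2\gamma)\le2/3$, this proves (14).

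Item 1 follows from (14), and item 3 from item 1 and the Borel–Cantelli lemma. In item 2 we have $\gamma>1/2$, so $\sqrt NR_N\to0$. The central limit theorem for stationary ergodic martingale differences applies to the leading term, and the initial state is irrelevant by Lemma 7(1). Item 4 holds because $\hat\delta-\delta$ is an orthogonal projection of $\hat f-f$ in $L^2(\mathbb X)$. ∎

**Remark 11 (Efficiency).** For Gaussian noise, $P_\theta$ is optimal among regular estimators. For smooth compactly supported $h$, the log-likelihood ratio of $f+h/\sqrt N$ against $f$ is

$$
N^{-1/2}\sum_k h(x_k)^\top\Sigma_e^{-1}e_k-(2N)^{-1}\sum_k h(x_k)^\top\Sigma_e^{-1}h(x_k).
$$

The family is thus locally asymptotically normal with squared norm $\int h^\top\Sigma_e^{-1}h\,p$. The representers of (2) are the columns of $\Sigma_ew^\top/p$, whose Gram matrix is $P_\theta$. By the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2), the limit law of every regular estimator has $\mathcal N(0,P_\theta)$ as a convolution factor.

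### 4.3 Experiment design

Repeating an input pattern removes the input entries from $z$, but it gives information on only one slice of $\mathbb X$. We therefore combine many short runs, which cover the domain, with a few long runs, which remove the bias.

**Theorem 12 (Designed experiment).** Let Assumptions 1 and 2 hold with $s>0$, together with Condition 4. There are a randomized open-loop, piecewise periodic input with values in $\mathbb U$ and an estimate $\check\theta_b^N$ such that

$$
\|\check\theta_b^N-\theta_b^*\|_{\rm rms}\le
\begin{cases}Cr_N(d_0),&4s\ne d_0,\\ CN^{-1/2}\log N,&4s=d_0.\end{cases}
$$

**Proof.** Write $x=(\mathbf y,\mathbf u)$ for the output and input parts, and set $\Psi(\mathbf u)=|\mathbb V|\int (wf)(\mathbf y,\mathbf u)\,d\mathbf y$. For $\mathbf u$ uniform on $\mathbb V$, we have $\mathbb E\Psi(\mathbf u)=\theta_b^*$.

A *run of length $n$* repeats a pattern for $\lceil\log^2N\rceil+n$ periods and keeps the last $n$. Given the patterns, (4) and Lemma 7(1) allow all runs to be replaced by independent stationary ones, at TV cost $CN\varrho^{\log^2N}$. This is negligible, since the final estimate is projected on the same ball as before.

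The proof of (14) uses only Lemma 7, the bound on $f$, the noise moments, and the boundedness and support of the weight. It therefore applies to one run, with dimension $d_0$, weight $|\mathbb V|w(\cdot,\mathbf u)$ and the default initial model. For length $2^l$ it yields

$$
\hat\Psi_l=\Psi(\mathbf u)+Z_l+R_l,\qquad \|R_l\|_{\rm rms}\le C2^{-\alpha l}. \tag{15}
$$

Here $Z_l$ is the centered average in (14). We may take $\alpha=4s/(4s+d_0)$ if $4s\le d_0$, and otherwise some $\alpha>1/2$, by Lemma 8.

*First stage.* Take $O(\sqrt N)$ patterns on a regular grid in $\mathbb V$, each with a run of length $\lceil N^{1/3}\rceil$. Let $\bar f(\cdot,\mathbf u)$ be the default model of the nearest grid pattern, and define $\bar\Psi$ as $\Psi$ with $\bar f$ in place of $f$. Lemma 8 and the Hölder continuity of $f$ give $\mathbb E\|\bar\Psi(\mathbf u)-\Psi(\mathbf u)\|^2\le CN^{-c}$ for all $\mathbf u$. This stage takes $o(N)$ samples.

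*Second stage.* Every further run has its own independent uniform pattern. For a small constant $c_1$, let

$$
l_0=\lceil\log_2(\log^2N)\rceil,\qquad l_1=\lfloor\log_2(c_1N)\rfloor,\qquad S=\sum_{l=0}^{l_1}2^{l(1/2-\alpha)}.
$$

Perform $\lceil c_1N2^{-l_0}\rceil$ runs of length $2^{l_0}$, and average $\hat\Psi_{l_0}-\bar\Psi(\mathbf u)$ over them. For each $l_0<l\le l_1$, perform $M_l=\lceil c_1NS^{-1}2^{-l(\alpha+1/2)}\rceil$ runs of length $2^l$, and average

$$
\Delta_l=\hat\Psi_l-\tfrac12\big(\hat\Psi'_{l-1}+\hat\Psi''_{l-1}\big),
$$

where the primed estimates use the two halves of the run. Add all these averages to $\int w\bar f$ and project on the ball to obtain $\check\theta_b^N$. The experiment takes at most $Cc_1N+o(N)\le N$ samples.

Before projection and given the first stage, the mean telescopes to $\mathbb E\hat\Psi_{l_1}$. By (15), this is within $CN^{-\alpha}\le CS/\sqrt N$ of $\theta_b^*$. The terms $\Psi$ and $Z$ cancel in $\Delta_l$, so $\|\Delta_l\|_{\rm rms}\le C2^{-\alpha l}$. The expected conditional variance is therefore at most

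$$
C\frac{2^{l_0}}N\big(2^{-l_0}+2^{-2\alpha l_0}+N^{-c}\big)+C\sum_{l=l_0+1}^{l_1}\frac{2^{-2\alpha l}}{M_l}\le \frac{CS^2}N.
$$

Finally, $S$ is of order $N^{1/2-\alpha}$, $\log N$ or $1$ when $\alpha$ is below, equal to or above $1/2$, respectively. ∎

### 4.4 Optimality of the rates

A *causal experiment* generates $u_k$ from $y_0,\dots,y_{k-1}$ and a random seed that is independent of the noise. It need not respect the bound $\mathbb U$. For every $f$, the parameter $\theta_b^*$ is given by (2).

**Theorem 13 (Lower bounds).** Let $\phi$ and $\mathbb X$ be as in Assumption 1, let $L$ be sufficiently large, and let $e_k\sim\mathcal N(0,I)$.

1. For i.i.d. standard normal inputs, every estimator has rms error at least $cr_N(d)$ for some $f$ satisfying Assumption 2 and Condition 3.
2. For every causal experiment, every estimator has rms error at least $cr_N(d_0)$ for some $f$ satisfying Assumption 2 and Condition 4.

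**Proof.** We prove both items together. In item 1, the seed is the input sequence. In item 2, $z$ denotes only the output part of the inherited entries, and $d$ stands for $d_0$. All functions in the final hypotheses have global $C^s$ norm at most one. They satisfy Assumption 2 and (4) for large $L$.

Relabel the outputs so that the first column $w_1$ of $w$ is not zero almost everywhere. Only the first component $f_1$ of $f$ will be nonzero. Write $\mathsf y_k$ for the first output, and define the coordinate $\mathsf y(x)$ by $\mathsf y(x_k)=\mathsf y_{k-1}$. Choose a smooth compactly supported $\beta$ with $\beta(0)=0$, $|\beta|\le1/2$ and

$$
\Delta=\int w_1(x)\beta(x)\mathsf y(x)\,dx\ne0.
$$

The hypotheses $f_1=0$ and $f_1=c_2N^{-1/2}\beta\mathsf y$ have Kullback–Leibler (KL) divergence at most $Cc_2^2$. Their parameters differ by $c_2N^{-1/2}\Delta$. For small $c_2$, Pinsker's inequality gives the bound $cN^{-1/2}$. It remains to treat $0<4s<d$.

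*Step 1: random dynamics.* Put

$$
1/h=\lceil N^{2/(4s+d)}\rceil,\qquad \epsilon=c_2h^s,\qquad \tau^2=1+2\epsilon^2,\qquad t=\epsilon^2/\tau^2 .
$$

Then $Nh^d\le1\le N^2h^d$ and $t^2N^2h^d\le c_2^4$.

Take a smooth $\Omega$ supported in $[-1,1]^d$ with $\sum_{j\in\mathbb Z^d}\Omega(\cdot-j)^2=1$. Define $\xi(z)=\sum_j\omega_j\Omega(z/h-j)$, with coefficients of period $1/h$ in each coordinate of $j$. The $h^{-d}$ distinct coefficients are i.i.d. and, until Step 4, standard normal. Thus $\xi(z)$ has variance one. Let $\xi'$ be an independent copy, let $\sigma=\sqrt{1-(1-t)\beta^2}$, and set

$$
f_1(x_k)=\epsilon\xi(z_{k+1})+\beta(x_k)\big(\epsilon\xi(z_k)-t\,\mathsf y_{k-1}\big)+\epsilon\sigma(x_k)\xi'(z_{k+1}). \tag{16}
$$

The right side is a function of $x_k$. Each value of $\xi$ enters at two consecutive times, as moving-average noise would.

Let $\bar{\mathbb P}$ be the law of the seed and the outputs, averaged over the coefficients. Let $\mathbb Q$ be the law under which the outputs are independent of each other and of the seed, with $\mathsf y_k\sim\mathcal N(0,\tau^2)$ and the other channels standard normal.

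*Step 2: cancellation.* Fix a data record and let $Y=(\mathsf y_0,\dots,\mathsf y_{N-1})^\top$. Define $\Gamma=\mathrm{diag}(\sigma(x_k))$, the subdiagonal matrix $B$ with $B_{k,k-1}=\beta(x_k)$, and $T=I+tB$. The vectors $\boldsymbol\xi=(\xi(z_{k+1}))_{k<N}$ and $\boldsymbol\xi'$ have covariance $I+E$, where $E$ has zero diagonal.

The likelihood of the first channel is the standard normal density at $TY-\epsilon(I+B)\boldsymbol\xi-\epsilon\Gamma\boldsymbol\xi'$. Its average over the coefficients is the centered normal density at $TY$ with covariance

$$
\Sigma=I+\epsilon^2(I+B)(I+E)(I+B)^\top+\epsilon^2\Gamma(I+E)\Gamma.
$$

Since $BB^\top=\mathrm{diag}(\beta(x_k)^2)$, the choice of $\sigma$ gives the exact identity

$$
I+\epsilon^2(I+B)(I+B)^\top+\epsilon^2\Gamma^2=\tau^2TT^\top .
$$

Consequently,

$$
\Sigma=\tau^2T(I+tR)T^\top,\qquad R=T^{-1}\big[(I+B)E(I+B)^\top+\Gamma E\Gamma\big]T^{-\top}.
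$$

As $\det T=1$,

$$
2\log\frac{d\mathbb Q}{d\bar{\mathbb P}}=\log\det(I+tR)-\frac t{\tau^2}Y^\top RY+\frac{t^2}{\tau^2}Y^\top R(I+tR)^{-1}RY. \tag{17}
$$

The matrices $B$ and $T^{-1}$ are lower triangular, and $R_{kl}$ depends only on $x_0,\dots,x_{\max(k,l)}$. Under $\mathbb Q$, $\mathsf y_k$ is independent of $x_0,\dots,x_k$. Hence $\mathbb E_{\mathbb Q}Y^\top RY=\tau^2\mathbb E_{\mathbb Q}\mathrm{tr}R$. Since $\log\det(I+tR)\le t\,\mathrm{tr}R$, the sum of the first two terms of (17) has nonpositive mean.

Further, $\Sigma\succeq I$ implies $(I+tR)^{-1}\preceq\tau^2T^\top T\preceq4\tau^2I$. We conclude that

$$
\mathrm{KL}(\mathbb Q\,\|\,\bar{\mathbb P})\le2t^2\,\mathbb E_{\mathbb Q}\|RY\|^2. \tag{18}
$$

*Step 3: close returns.* Write $k\sim l$ if $k\ne l$ and $z_{k+1},z_{l+1}$ differ by at most $2h$ modulo one in every coordinate. Then $|E_{kl}|\le1_{k\sim l}$.

Set $\mathsf y_k=0$ for $k\ge N$. By the Neumann series, the $l$th entries of $(I+B)^\top T^{-\top}Y$ and $\Gamma T^{-\top}Y$ are bounded by $C\sum_{i\ge0}2^{-i}|\mathsf y_{l+i}|$. Minkowski's inequality and $2|ab|\le a^2+b^2$ therefore give

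$$
\mathbb E_{\mathbb Q}\|RY\|^2\le C\sup_{i\ge0}\sum_{k,l,l'}\mathbb E_{\mathbb Q}\big\{\mathsf y_{l+i}^2\,1_{k\sim l}1_{k\sim l'}\big\}. \tag{19}
$$

Each nonzero summand is $\tau^2$ times a probability under $\mathbb Q$ weighted by $\mathsf y_{l+i}^2/\tau^2$. Under this weighted law, the scalar variables that enter the vectors $z_k$ remain independent, with uniformly bounded densities modulo one.

For $k<l$, the probability that $z_{k+1}$ and $z_{l+1}$ are $4h$-close is at most $\pi_l$, where $\pi_l=Ch^d$ for $l\ge n_0$ and $\pi_l=1$ otherwise. Indeed, if the variables are revealed chronologically, each of the $d$ entries of $z_{l+1}$ must fall in a short arc fixed by an earlier value.

Sort a triple in (19) as $k_1\le k_2\le k_3$, so that $k_1<k_3$. There are two cases.

- If $k_1=k_2$ or $k_3-k_2<n_0$, its probability is at most $\pi_{k_3}$. There are $O(1)$ such triples for each pair $(k_1,k_3)$.
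- Otherwise $z_{k_3+1}$ is independent of the other two vectors, and the probability is at most $Ch^d\pi_{k_2}$.

The sum in (19) is thus at most $C(1+N^2h^d)(1+Nh^d)\le CN^2h^d$. By (18), the divergence is at most $Cc_2^4$.

*Step 4: bounded coefficients.* Fix an even $m>d/s$. Gauss–Hermite quadrature provides a finitely supported law whose first $m-1$ moments are standard normal. We replace the $2h^{-d}$ coefficients by variables with this law, one at a time.

Fix all coefficients except one, $\omega$, and let $p_\omega$ be the data density. Put $H_k=\partial f_1(x_k)/\partial\omega$, $U=\sum_kH_ke_{k,1}$ and $V=\sum_kH_k^2$. Then $p_{\omega+a}/p_\omega=\exp(aU-a^2V/2)$. Differentiation and the Burkholder–Davis–Gundy inequality for the conditionally Gaussian martingale $U$ give

$$
\|\partial_\omega^mp_\omega\|_1\le C\,\mathbb E_\omega\{|U|^m+V^{m/2}\}\le C\,\mathbb E_\omega V^{m/2}.
$$

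We have $|H_k|\le C\epsilon$, and $H_k=0$ unless $z_k$ or $z_{k+1}$ lies in a given cube of side $2h$ modulo one. For $k\ge n_0$, the conditional probability that $z_k$ lies there, given $x_0,\dots,x_{k-n_0}$, is at most $Ch^d\le C/N$. This holds for all coefficient values, because each entry is conditionally normal with variance one.

Along each residue class modulo $n_0$, the number of visits is therefore stochastically dominated by one plus a binomial variable with bounded mean. Hence $\mathbb E_\omega V^{m/2}\le C\epsilon^m$, uniformly in all coefficients.

By Taylor's formula in $L^1$ and the matched moments, one replacement changes the mixture by at most $C\epsilon^m$ in TV. All replacements together change it by at most $Ch^{-d}\epsilon^m\to0$.

*Step 5: testing.* With bounded coefficients, (16) has $C^s$ norm at most $C\epsilon h^{-s}=Cc_2\le1$. Its parameter is $-t\Delta$ plus a linear combination of the coefficients, with weights of size at most $C\epsilon h^d$. The variance of this combination is at most $C\epsilon^2h^d=o(t^2)$, since $2s<d$.

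Repeat the construction with $-\beta$ in place of $\beta$. The reference law $\mathbb Q$ is unchanged. For small $c_2$ and large $N$, Steps 3 and 4 and Pinsker's inequality place the two mixtures within TV distance $1/4$ of each other. Their parameters concentrate at $-t\Delta$ and $t\Delta$.

An estimator with rms error at most $t\|\Delta\|/10$ for every admissible $f$ would identify the sign with error probability at most $1/25+o(1)$ under each mixture. This contradicts the TV bound. Since $t\ge cN^{-4s/(4s+d)}$, the proof is complete. ∎

Theorems 10 and 13 show that the minimax error under Condition 3 is of exact order $r_N(d)$. By Theorems 12 and 13, the minimax error over all causal experiments and estimators is of exact order $r_N(d_0)$ whenever $4s\ne d_0$.

## 5. Identification examples

We evaluate the rates for single-input single-output systems, where $n_x=n_a+n_b+1$, $d=n_a+n_b-1$ and $d_0=n_a-1$.

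*First-order dynamics.* For $y_k=f(y_{k-1},u_k)+e_k$, we have $d=0$. The physical parameters are estimated at the rate $N^{-1/2}$, and efficiently under Gaussian noise, even if the unmodeled terms are discontinuous. This covers Example 6.

*Second-order mechanics.* The mass-spring-damper structure of Györök et al. (2025) has regressor $(y_{k-1},y_{k-2},u_{k-1})$. After relabeling the input, $d=d_0=1$. The rate $N^{-1/2}$ is attainable exactly when $s\ge1/4$, and no experiment lowers this threshold. The bound $N^{-1/2}+N^{-s/n_x}$ known for independent regressors requires $s\ge3/2$. Hölder friction laws are covered, but the discontinuous Stribeck law is not.

*Long input memory.* Let $n_a=n_b=4$ and let $f$ be Lipschitz. The bound for independent regressors is $N^{-1/9}$. Under white excitation the optimal error is of order $N^{-4/11}$, whereas the experiment of Theorem 12 attains $N^{-1/2}$. White excitation is therefore suboptimal by a power of $N$.

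## 6. Conclusion

For stable IO systems with regular noise and excitation, orthogonality on the operating domain suffices to recover the physical parameters. The optimal accuracy is set by the entries that consecutive regressors share. Experiment design can remove the shared inputs from this count, but not the shared outputs. A factor $\log N$ remains between the bounds for designed experiments at $4s=d_0$. Adaptation to unknown smoothness and a numerical study of the estimator are left open.
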